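\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{condition}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{\Large Attack-Resilient Distributed Convex Optimization with Bounded Controller Order: The Critical DoS Duration Is One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much Denial-of-Service (DoS) a network of heterogeneous linear agents can tolerate while minimizing a sum of private strongly convex costs. The closed loop must converge exponentially, from every initial state, to an equilibrium whose outputs equal the exact minimizer in $\mathbb R^q$. Each directed link may be jammed separately for a fraction $1/T_a$ of the time. We prove that there is a sharp transition at one half. If $T_a>2$, then $2q$ controller states per agent suffice on every strongly connected digraph, at any attack frequency, and $2q$ is optimal just above the threshold. If $T_a\le2$, then the least number of $q$-vectors per agent, over all nonlinear time-varying controllers, is $\Delta-2$ or $\Delta-1$, where $\Delta$ is the smallest maximum degree of a spanning tree. A star of $N$ agents then needs exactly $q(N-2)$ states. The design for $T_a>2$ uses a clock, and this is unavoidable. For smooth time-invariant controllers on bidirectional networks, the least order is proportional to $q\Delta/(T_a\ln(2\min\{q,T_a\}))$, up to absolute constant factors and an additive term of the size of one plant.
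\end{abstract}

\section{Introduction}
In economic dispatch, source seeking and sensor fusion, physical agents have to steer their outputs to the minimizer of a sum of costs that no single agent knows. Their links are often wireless and can be jammed. A resilient design should reach the exact minimizer exponentially fast. It should do so from any initial state, so that it recovers from faults and from changes in the costs. Its controller order should not grow with the network. Feng and Hu \cite{FengHu} combined these requirements for linear agents under DoS attacks over switching digraphs. They proposed a controller with $2q$ states per agent, together with bounds on attack frequency and duration obtained from a Lyapunov function. Such bounds describe one controller and one proof. This paper asks which attacks can be tolerated by \emph{any} controller of a given order.

\subsection{Related Literature Review}
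\textit{Distributed Optimization over Unreliable Networks}: the methods in \cite{Kia,DIGing,SVL} converge exponentially over switching graphs with a few vectors per agent, but they conserve a network-wide sum that has to be initialized correctly. The methods in \cite{Ghar,Ridgley} need no initialization, but their equilibria depend on the graph; see \cite[Remark 6]{Ridgley}. Free initialization and packet loss are reconciled in \cite{Ridgley,Bastianello} by storing a vector for each neighbor. As for lower bounds, \cite{Canon} excludes a single state vector within a linear class, and \cite{Zhang} gives memory bounds for a one-time conversion of node states into edge states.

\textit{Coordination under DoS Attacks}: the frequency and duration model appears in \cite{DePersis}, and a link-wise version is used for consensus in \cite{Sene}. Sufficient conditions for optimization under attacks are studied in \cite{Wang,FengHu,Multi}. These works do not relate the tolerable attacks to the controller order. Moreover, the estimate claimed in \cite{FengHu} does not hold for the controller proposed there (Remark \ref{rem:flaw}).

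\textit{Memory of Self-Stabilizing Algorithms}: convergence to rest from any state is the continuous analogue of silent stabilization \cite{Dolev}, whose memory is bounded by splicing locally correct configurations \cite{Dolev,KKP}. Dimension counts for verifying an equilibrium go back to \cite{Mount}. Our lower bounds use both ideas. Our first design uses two more: spreading stored data over nearby nodes \cite{KKM}, and signalling through plant states by periodic feedback \cite{AM}.

\subsection{Main Contributions}
Let $m^*$ be the least controller order per agent that meets the above convergence requirements. (1) We show that the order can be bounded independently of the network if and only if each link is jammed less than half of the time (Theorem \ref{th:main}). For $T_a>2$ we have $m^*\le2q$, with equality on some networks when $T_a\le3$. For $T_a\le2$ we have $\Delta-2\le\lceil m^*/q\rceil\le\Delta-1$. These bounds depend neither on the attack frequency nor on the directions of the links. (2) For severe attacks we find all feasible allocations of states to agents. They are given by the degree sums of $q$ spanning trees, so computing $m^*$ is NP-hard. (3) For time-invariant controllers we find the trade-off between order and attack duration up to constants (Theorems \ref{th:coded} and \ref{th:ti}). It shows that no such controller of bounded order tolerates any positive attack ratio on all networks. It also contains a logarithmic factor, which is attained by coding the stored gradients.

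\section{Preliminaries and Problem Formulation}
\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the $k$th unit vector is $\mathbf e_k$, and $g_{i,k}$ is the $k$th entry of $g_i$. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. A term $O(x)$ has norm at most $Cx$.

\subsection{Graph Theory}
The nominal network $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph on $N\ge3$ agents. A link $(j,i)\in\mathcal E$ carries data from $j$ to $i$. The network is \emph{bidirectional} if the reverse of every link is a link. Let $d_{\max}$ be the largest in-degree, and let $\bar{\mathcal G}$ be the underlying undirected graph. Write $\omega(S)$ for the number of components of $\bar{\mathcal G}-S$, and put
\[
\Delta=\min_{\mathcal T}\max_{i}\deg_{\mathcal T}(i),
\]
where $\mathcal T$ ranges over the spanning trees of $\bar{\mathcal G}$.

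\begin{lemma}[Win \cite{Win}]\label{lem:win}
If $k\ge2$ is an integer and $\omega(S)\le(k-2)|S|+2$ for all $S\subset\mathcal V$, then $\Delta\le k$.
\end{lemma}

\begin{lemma}[Edmonds \cite{Edmonds}]\label{lem:edm}
Two matroids on a finite set $\Omega$, with rank functions $\mathrm{rk}_1$ and $\mathrm{rk}_2$, have a common independent set of size $n$ if $\mathrm{rk}_1(Y)+\mathrm{rk}_2(\Omega\setminus Y)\ge n$ for all $Y\subset\Omega$.
\end{lemma}

\subsection{Heterogeneous Linear Multi-Agent Model}
Agent $i$ has the dynamics
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\mathbb R^{n_i}$ and $u_i,y_i\in\mathbb R^q$. Put $\bar n=\max_in_i$. The agent measures $x_i$ and the gradient $g_i=\nabla f_i(y_i)$ of its cost at its own output. The minimizer of $F=\sum_if_i$ is $\theta^*$.

\begin{condition}
Each $(A_i,B_i)$ is stabilizable, and $\left[\begin{smallmatrix}A_i&B_i\\C_i&0\end{smallmatrix}\right]$ is nonsingular.
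\end{condition}

\begin{condition}
Each $f_i$ is $\iota$-strongly convex and has an $l$-Lipschitz gradient, where $0<\iota\le l$ are given.
\end{condition}

Both assumptions hold throughout. In particular, $q\le\bar n$. Let $X_i,U_i$ solve $A_iX_i+B_iU_i=0$ and $C_iX_i=I_q$.

\begin{lemma}\label{lem:plant}
There are matrices $K_i,W_i,R_i$ with $R_iX_i=I_q$ such that, under $u_i=K_ix_i+W_i\vartheta_i$, the variables $\varrho_i=R_ix_i$ and $z_i=x_i-X_i\varrho_i\in\ker R_i$ satisfy
\begin{equation}\label{normal}
\dot\varrho_i=\vartheta_i,\quad \dot z_i=\tilde A_iz_i+\tilde B_i\vartheta_i,\quad y_i=\varrho_i+C_iz_i,
\end{equation}
where $\tilde A_i$ is Hurwitz on $\ker R_i$.
\end{lemma}

\begin{IEEEproof}
The matrix $A_i+B_iU_iC_i$ annihilates $X_i$. The pair that it induces with $B_i$ on $\mathbb R^{n_i}/\operatorname{im}X_i$ is stabilizable by the Hautus test. Add to $U_iC_i$ a feedback that vanishes on $\operatorname{im}X_i$ and stabilizes this pair, and call the sum $K_i$. Then $\tilde A_i=A_i+B_iK_i$ has kernel $\operatorname{im}X_i$ and a complementary stable subspace. Let $R_i$ vanish on that subspace and satisfy $R_iX_i=I_q$. Then $R_i\tilde A_i=0$, so $R_iB_i$ has full row rank by stabilizability. Take $W_i$ with $R_iB_iW_i=I_q$, and $\tilde B_i=B_iW_i-X_i$.
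\end{IEEEproof}

The proof also works with more inputs than outputs if the block matrix has full row rank. The designs of Section III therefore cover the plants of \cite{FengHu}. Squareness is needed only in Section IV, where it prevents the plant from serving as extra memory.

\subsection{Malicious DoS Attack Model}
Each link $e$ is jammed on its own union of intervals. Let $N_e(s,t)$ count the intervals that begin in $[s,t)$, and let $|\Xi_e(s,t)|$ be the time in $[s,t)$ during which $e$ is jammed.

\begin{definition}[Admissible Attack]
An attack is admissible if, for every link $e$ and all $t\ge s\ge0$,
\begin{align}
N_e(s,t)&\le N_0+(t-s)/T_f,\label{freq}\\
|\Xi_e(s,t)|&\le T_0+(t-s)/T_a.\label{dur}
\end{align}
\end{definition}

We fix $T_a>1$, $N_0\ge2$ and $T_0\ge T_f>0$. The last condition keeps (\ref{freq}) from acting as a second duration bound, and $T_f$ may be arbitrarily large. A $T_f$-periodic attack is then admissible if it jams each link on at most one interval per period, of length at most $T_f/T_a$. Our lower bounds use only such attacks. Our designs use only (\ref{dur}).

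Let $\mathcal N_i(t)$ be the set of in-neighbors whose links to $i$ are not jammed at time $t$, and let $a_{ij}(t)$ be the indicator of $j\in\mathcal N_i(t)$.

\subsection{Main Objective}
Agent $i$ has a controller state $\xi_i\in\mathbb R^{m_i}$, and $m_i$ is called its \emph{order}. With $w_i=(x_i,\xi_i,g_i)$, a controller is any law
\begin{equation}\label{ctrl}
(u_i,\dot\xi_i)=\Phi_{i,\mathcal N_i(t)}\big(t,w_i,(w_j)_{j\in\mathcal N_i(t)}\big).
\end{equation}
The maps $\Phi$ are piecewise continuous in $t$, and locally Lipschitz in the other arguments uniformly in $t$. They may depend on $\mathcal G$, the plants, $\iota$, $l$ and the constants in (\ref{freq})--(\ref{dur}), but not on the costs or the attack. The controller is called \emph{time-invariant} if the maps are independent of $t$ and continuously differentiable. Let $\chi=(x,\xi)$ be the closed-loop state.

\begin{problem}\label{prob}
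Find a controller and constants $\varsigma,\eta>0$ with the following property. For all costs there is a state $\chi^*$, at which every output equals $\theta^*$, such that
\begin{equation}\label{goal}
\|\chi(t)-\chi^*\|\le\varsigma e^{-\eta(t-t_0)}\|\chi(t_0)-\chi^*\|
\end{equation}
for every admissible attack, all $t\ge t_0\ge0$ and every $\chi(t_0)$.
\end{problem}

Let $m^*$ be the least value of $\max_im_i$ over all solutions, and let $m^*_{\rm ti}$ be the least value over time-invariant solutions.

\begin{remark}\label{rem:flaw}
Estimate (\ref{goal}) is the type of guarantee stated in \cite[Theorem 1]{FengHu}. During an attack, the controller of that paper moves its reference state with velocity $-\nabla f_i(y_i)$. It thus leaves the optimum unless $\nabla f_i(\theta^*)=0$ for all $i$, which contradicts the estimate.
\end{remark}

\begin{remark}
Problem \ref{prob} requires the controller states to come to rest, as they do in the usual Lyapunov-based designs. Our lower bounds rely on this. They do not apply to protocols whose states cycle through the data forever.
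\end{remark}

\section{Resilient Exponential Distributed Optimization Against Link-Wise DoS Attacks}
\subsection{Distributed Time-Scheduled Strategy}
The design stores partial sums of gradients along trees. The agent that stores a sum need not be the agent that checks it. An agent $o$ is a \emph{witness} of the pair $\{i,j\}$ if each of $i,j$ is either $o$ or an in-neighbor of $o$, and $|\{i,j\}\setminus\{o\}|<T_a$. A witness thus needs one or two links to read both $w_i$ and $w_j$.

Let $\mathcal T_1,\dots,\mathcal T_q$ be trees with vertex set $\mathcal V$, all of whose edges have witnesses. They need not be subgraphs of $\bar{\mathcal G}$. Root each tree at a leaf. Denote by $e=(k,j)$ the edge of $\mathcal T_k$ that joins $j$ to its parent $p(e)$. Write $e'\prec e$ if $e'$ joins $j$ to one of its children in $\mathcal T_k$. The edge at the root is the \emph{root edge}, and the others are \emph{inner}. For each inner edge $e$, agent $p(e)$ holds one scalar state $\xi_e$. The residual of $e=(k,j)$ is
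\begin{equation}\label{res}
r_e=\begin{cases}\xi_e-g_{j,k}-\sum_{e'\prec e}\xi_{e'},& e\text{ inner},\\[2pt]
g_{p(e),k}+g_{j,k}+\sum_{e'\prec e}\xi_{e'},& e\text{ a root edge}.\end{cases}
\end{equation}
It depends only on $w_j$ and $w_{p(e)}$. Fix a witness for each edge, and let $a_e(t)$ indicate that all links needed by this witness are available. For each agent $o$, fix a directed spanning tree of $\mathcal G$ leading away from $o$, and let $\pi_o(i)$ be the predecessor of $i$ in it.

Time is divided into periods of $M=q(N-1)$ slots of length $\tau$. Each edge has one slot, which precedes the slots of the edges below it. In the slot of $e=(k,j)$, with witness $o$, the agents apply Lemma \ref{lem:plant} with
\begin{subequations}\label{alg}
\begin{align}
\vartheta_o&=-(\epsilon/\tau)\,a_e(t)\,r_e\,\mathbf e_k,\\
\vartheta_i&=a_{i\pi_o(i)}(t)\,(\varrho_{\pi_o(i)}-\varrho_i),\qquad i\ne o,\\
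\dot\xi_e&=\vartheta_{p(e),k}/\epsilon\qquad\text{if $e$ is inner}.
\end{align}
\end{subequations}
All other controller states are held constant.

\begin{remark}
The witness moves by a small multiple of the residual, and the others follow it. Agent $p(e)$ reads the correction from its own displacement. In this way a correction crosses the digraph without any storage in the agents along the route.
\end{remark}

\begin{theorem}\label{th:sched}
For sufficiently small $\epsilon$, and then sufficiently large $\tau$, the controller (\ref{alg}) solves Problem \ref{prob} with orders $m_i=\sum_{k=1}^q(\deg_{\mathcal T_k}(i)-1)$.
\end{theorem}

\begin{IEEEproof}
The orders follow by counting children. For an inner edge $e=(k,j)$, let $\bar\xi_e(\theta)$ be the sum of $\partial_kf_i(\theta)$ over $j$ and its descendants in $\mathcal T_k$. Define $\chi^*$ by $x_i=X_i\theta^*$ and $\xi=\bar\xi(\theta^*)$. All residuals vanish there. Let $h<T_a$ be the largest number of links needed by a witness, and put $\gamma=(1-h/T_a)/2$.

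Below, a quantity without a time argument is taken at the start of a period, and the superscript $+$ marks its value at the end. No constant depends on $\tau$, the costs or the attack.

\textit{i) The reduced system.} Let $\hat r_e(\theta,\xi)$ be (\ref{res}) with $g_i=\nabla f_i(\theta)$. Consider, in the slot of $e=(k,j)$,
\begin{equation}\label{red}
\dot\theta=-\frac{\epsilon}{\tau}a_e\hat r_e\mathbf e_k,\qquad \dot\xi_e=-\frac1\tau a_e\hat r_e\quad(e\text{ inner}).
\end{equation}
Suppose that the mean $\alpha_e$ of $a_e$ over its slot is at least $\gamma$. In this step the constants are also independent of $\epsilon\le1$.

Put $\zeta=\xi-\bar\xi(\theta)$. Then $\hat r_e=\zeta_e-\sum_{e'\prec e}\zeta_{e'}$ on inner edges, and $\hat r_e=\partial_kF(\theta)+\sum_{e'\prec e}\zeta_{e'}$ on root edges. Let $E_0=\|\theta-\theta^*\|+\|\zeta\|$. By Gronwall's inequality all residuals are $O(E_0)$ during the period. So $\theta$ and $\bar\xi(\theta)$ have total variation $O(\epsilon E_0)$, and integrating (\ref{red}) slot by slot gives
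\begin{align*}
\zeta_e^+&=e^{-\alpha_e}\zeta_e+(1-e^{-\alpha_e})\textstyle\sum_{e'\prec e}\zeta_{e'}+O(\epsilon E_0),\\
\theta^+&=\theta-\epsilon\Gamma\nabla F(\theta)+O(\epsilon\|\zeta\|+\epsilon^2E_0).
\end{align*}
Here $\Gamma$ is diagonal, and its entries are the numbers $\alpha_e\in[\gamma,1]$ of the root edges.

Choose positive weights with $\mu_e\ge2\sum_{e'\prec e}\mu_{e'}$, and set $|\zeta|_\mu=\max_e|\zeta_e|/\mu_e$. Let $\phi(\theta)=(F(\theta)-F(\theta^*))^{1/2}$, which is comparable to $\|\theta-\theta^*\|$. We have $2N\iota\phi^2\le\|\nabla F\|^2\le2Nl\phi^2$. Hence $\phi$ is globally Lipschitz, and $\phi(\theta-\epsilon\Gamma\nabla F(\theta))\le(1-c\epsilon)\phi(\theta)$ for small $\epsilon$. Therefore
\begin{align*}
\phi^+&\le(1-c\epsilon+C\epsilon^2)\phi+C\epsilon|\zeta|_\mu,\\
|\zeta^+|_\mu&\le\big(\tfrac12(1+e^{-\gamma})+C\epsilon\big)|\zeta|_\mu+C\epsilon\phi.
\end{align*}
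For small $\epsilon$, the globally Lipschitz function $V(\theta,\xi)=\phi+\sqrt\epsilon\,|\zeta|_\mu$ thus satisfies
\begin{equation}\label{Vred}
V^+\le(1-\kappa)V
\end{equation}
with some $\kappa\in(0,1/2]$. Fix this $\epsilon$. From now on constants may depend on it.

\textit{ii) A bound valid for all link signals.} Return to (\ref{alg}), and put $\tilde\chi=\chi-\chi^*$. Within a slot, every $\varrho_i$ other than $\varrho_o$ moves toward another $\varrho_j$. So both $\max_i\|\varrho_i-\theta^*\|$ and $\max_{i,j}\|\varrho_i-\varrho_j\|$ grow at a rate of at most $\|\vartheta_o\|\le C\|\tilde\chi\|/\tau$. The increment of $\xi_e$ is $1/\epsilon$ times that of $\varrho_{p(e),k}$. Each $z_i$ is a stable filter of $\vartheta_i$, and $\|\vartheta_i\|\le2\max_j\|\varrho_j-\theta^*\|$ for $i\neq o$. Consequently,
\[
\|\tilde\chi(t)\|\le C\|\tilde\chi(s)\|+\frac C\tau\int_s^t\|\tilde\chi(u)\|\,du
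\]
for $s\le t$ in one slot. Gronwall's inequality now yields
\begin{equation}\label{apriori}
\|\tilde\chi(t)\|\le C\|\tilde\chi(s)\|,\qquad s\le t\le s+M\tau.
\end{equation}
With $E=\|\tilde\chi\|$ at the start of the period, the witness therefore has speed at most $CE/\tau$.

\textit{iii) The disagreement.} Let $1/\delta\ge N$ be an integer, and let $\ell=\delta\tau\ge1$. The constants do not depend on $\delta$. Call a period \emph{good} if each $a_e$ and each link indicator has integral at least $\gamma\ell$ on every window of length $\ell$ in that period. By (\ref{dur}), these integrals are at least $2\gamma\ell-2T_0$. So all periods are good once $\gamma\ell\ge2T_0$. In a good period $\alpha_e\ge\gamma$.

Within a slot, $\psi_i=\varrho_i-\varrho_o$ obeys $\dot\psi_i=-a_{i\pi_o(i)}(\psi_i-\psi_{\pi_o(i)})-\vartheta_o$ for $i\ne o$. Variation of constants over one window gives
\[
\|\psi_i(t)\|\le\sup_{[t-\ell,t]}\|\psi_{\pi_o(i)}\|+C(e^{-\gamma\ell}+\delta)E.
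\]
Put $\nu=\delta+e^{-c\ell}$, where $c\le\gamma$ is smaller than the decay rates of the filters in (\ref{normal}). By induction on the depth of $i$, we have $\|\psi_i\|\le C\nu E$ from time $(N-1)\ell$ of the slot onward. During the earlier part of the slot, the diameter of the $\varrho_i$ grows by at most $C\delta E$.

Let $Q=\max_{i,j}\|\varrho_i-\varrho_j\|+\max_i\|z_i\|$. We have shown that the diameter, and hence every $\vartheta_i$, is $O(Q+\nu E)$ throughout the period and $O(\nu E)$ in its last window. By (\ref{normal}),
\begin{equation}\label{Q}
\sup_{\rm period}Q(t)\le C(Q+\nu E),\qquad Q^+\le C\nu E.
\end{equation}

\textit{iv) Contraction.} Put $\sigma=Q+\nu E$. By (\ref{Q}), $r_e=\hat r_e(\varrho_1,\xi)+O(\sigma)$. Also by (\ref{Q}), the increment of any $\varrho_i$ within a slot equals that of $\varrho_o$ up to $O(\sigma)$. So $(\varrho_1,\xi)$ satisfies the integral form of (\ref{red}) up to $O(\sigma)$. That system has Lipschitz constant $C/\tau$, and the horizon is $M\tau$. Hence $(\varrho_1,\xi)$ stays within $C\sigma$ of the solution of (\ref{red}) with the same initial value. For $V=V(\varrho_1,\xi)$, (\ref{Vred}) then gives a constant $\bar C$ with
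\[
V^+\le(1-\kappa)V+\bar C(Q+\nu E).
\]
The function $\bar V=V+2\bar CQ$ is comparable to $E$, and $\bar V^+\le(1-\kappa+C\nu)\bar V$ by (\ref{Q}). Take $\delta$ small and then $\tau$ large. We obtain $\bar V^+\le(1-\kappa/2)\bar V$ in every good period. Together with (\ref{apriori}), this proves (\ref{goal}).
\end{IEEEproof}

\begin{corollary}\label{cor:up}
For every $T_a>1$, $m^*\le q(\Delta-1)$. For $T_a>2$, $m^*\le2q$.
\end{corollary}

\begin{IEEEproof}
An edge of $\bar{\mathcal G}$ is witnessed by its receiving end, which gives the first bound. For the second, take a directed spanning tree of $\mathcal G$ in which every agent other than the root has a link to its parent. Order the children of each agent. Join each agent to its first child, and each child to its next sibling. This standard construction \cite{Knuth} gives a tree with degrees at most three. Its edges are witnessed by the parents, with at most two links each. Use it for all $\mathcal T_k$.
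\end{IEEEproof}

The next corollary treats the random networks of \cite{FengHu}.

\begin{corollary}
Let an irreducible finite Markov chain switch among subgraphs of $\mathcal G$, with each link absent with stationary probability at most $p$. Let an attack satisfying (\ref{dur}) jam all links at once. Then (\ref{goal}) holds in mean square with order $2q$ if $2p+1/T_a<1$, and with order $q(\Delta-1)$ if $p+1/T_a<1$.
\end{corollary}

\begin{IEEEproof}
Use the trees of Corollary \ref{cor:up} and $\gamma=(1-hp-1/T_a)/2$, with $h=2$ or $h=1$, respectively. Fix $\delta$ as above. By the ergodic theorem, with probability tending to one as $\tau\to\infty$, the path of the chain makes a period good for every such attack. This holds uniformly in the state of the chain at the start of the period. In the remaining event $\bar V^+\le C\bar V$ by (\ref{apriori}). For large $\tau$, the resulting bound on $\bar V^+/\bar V$ has conditional mean square uniformly below one.
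\end{IEEEproof}

\begin{remark}
The clock need not be initialized either. Let one agent run $\dot t_o=1$, let the others run $\dot t_i=1+a_{i\pi_o(i)}(t_{\pi_o(i)}-t_i)$, and let agent $i$ use $t_i$ in place of $t$. The time per period during which agents disagree about the slot tends to zero. The vector field is globally Lipschitz and vanishes at $\chi^*$ whatever the clocks read. So all late periods contract $\bar V$, and $\chi\to\chi^*$ exponentially, with a constant that depends on the initial clock offsets.
\end{remark}

\subsection{Distributed Time-Invariant Coded Strategy}
In the second design there is no clock, and each agent checks what it stores. It keeps a few linear combinations of its children's data and corrects those combinations that do not involve a jammed child. Put
\[
\Lambda=T_a\ln(2\min\{q,T_a\}).
\]
Given matrices $H_j$ and an index set $D$, let $\Pi_D$ be the orthogonal projector onto $(\sum_{j\in D}\operatorname{im}H_j)^\perp$.

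\begin{lemma}\label{lem:code}
There are integers $d\ge2\Lambda/25$ and $\rho\le4q$, and matrices $H_1,\dots,H_d\in\mathbb R^{\rho\times q}$ and $P\in\mathbb R^{q\times\rho}$ with $PH_j=I_q$, such that $\mathbb E\,\Pi_D$ is positive definite for every random set $D\subset\{1,\dots,d\}$ with $\Pr(j\in D)\le1/T_a$ for all $j$.
\end{lemma}

\begin{IEEEproof}
If $\min\{q,T_a\}<8$, take $H_j=P=I_q$ and $d=\lceil T_a\rceil-1\ge T_a/2\ge\Lambda/6$. Then $D$ is empty with positive probability.

Otherwise let $n=\lfloor\log_8\min\{q,T_a\}\rfloor$ and $d=\lfloor nT_a/2\rfloor$. Then $d\ge2nT_a/5$ and $\Lambda\le5nT_a$, so $d\ge2\Lambda/25$. Let $\mathcal R$ be the space of homogeneous polynomials of degree $n$ in $n+1$ variables, with the monomials as an orthonormal basis. Its dimension is $2q_0$, where $q_0=\binom{2n-1}{n}\le q$. For a nonzero linear form $\varphi_j$, the multiples of $\varphi_j$ in $\mathcal R$ form a subspace $\mathcal Z_j$ of dimension $q_0$.

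We claim that generic $\varphi_1,\dots,\varphi_d$ have the following property: for any pairwise disjoint sets $D_1,\dots,D_{2q_0}$ of size at most $n$, the spaces $\bigcap_{j\in D_a}\mathcal Z_j$ together span $\mathcal R$. Fix such sets. Since they are disjoint, we can choose each $\varphi_j$ to be a variable and choose monomials $\mu_a$ so that the products $\mu_a\prod_{j\in D_a}\varphi_j$ are the $2q_0$ basis monomials. With the $\mu_a$ fixed, the determinant of these products is thus a nonzero polynomial in the coefficients of the $\varphi_j$. There are finitely many families of sets, so the claim follows.

Choose a generic $P:\mathcal R\to\mathbb R^{q_0}$, and let $H_j$ be the inverse of its restriction to $\mathcal Z_j^\perp$. The range of $\Pi_D$ is then $\bigcap_{j\in D}\mathcal Z_j$. Since $\mathbb E|D|\le n/2$, we have $\Pr(|D|\le n)>1/2$. Since $4q_0n\le8^n\le T_a$, any set of at most $2q_0n$ indices meets $D$ with probability at most $1/2$. We can therefore select, one after another, $2q_0$ pairwise disjoint values of $D$ that have size at most $n$ and positive probability. By the claim, $\mathbb E\,\Pi_D$ is positive definite.

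Finally, take the direct sum of $\lceil q/q_0\rceil$ copies, and delete the surplus columns of each $H_j$ and the matching rows of $P$. The deletion can only enlarge $\Pi_D$, and $\rho=2q_0\lceil q/q_0\rceil\le4q$.
\end{IEEEproof}

Let $\mathcal G$ be bidirectional. Take a spanning tree of maximum degree $\Delta$, with root $o$ and parent map $\pi$. Each agent splits its children into at most $\lceil\Delta/d\rceil$ groups $\mathcal B$ of size at most $d$. It assigns distinct matrices of Lemma \ref{lem:code} to the members of a group, and holds a state $\xi_{\mathcal B}\in\mathbb R^\rho$ for that group. Let $D(t)\subset\mathcal B$ be the members whose links to the parent are jammed. The controller is
\begin{subequations}\label{alg2}
\begin{align}
s_i&=g_i+\textstyle\sum_{\mathcal B\text{ held by }i}P\xi_{\mathcal B},\\
\dot\xi_{\mathcal B}&=-\Pi_{D(t)}\big(\xi_{\mathcal B}-\textstyle\sum_{j\in\mathcal B\setminus D(t)}H_js_j\big),\label{alg2b}\\
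\vartheta_o&=-\epsilon s_o,\quad \vartheta_i=a_{i\pi(i)}(t)(\varrho_{\pi(i)}-\varrho_i),\ i\ne o.
\end{align}
\end{subequations}

\begin{theorem}\label{th:coded}
On a bidirectional network, (\ref{alg2}) solves Problem \ref{prob} for small $\epsilon$. Hence $m^*_{\rm ti}\le50q\Delta/\Lambda+4q$.
\end{theorem}

\begin{IEEEproof}
By compactness there is $\gamma>0$ such that $\mathbb E\,\Pi_D\ge\gamma I$ whenever $\Pr(j\in D)\le1/T_a+\gamma$ for all $j$. With $\ell=T_0/\gamma$, (\ref{dur}) then gives $\int_t^{t+\ell}\Pi_{D(u)}du\ge\gamma\ell I$.

For a solution of $\dot v=-\Pi_{D(t)}v$, put $J=\int_t^{t+\ell}\|\Pi_Dv\|^2$. On this window $v$ moves by at most $\sqrt{\ell J}$, so $\sqrt{\gamma\ell}\,\|v(t)\|\le(1+\ell)\sqrt J$. Also $\|v(t+\ell)\|^2=\|v(t)\|^2-2J$. This equation is therefore exponentially stable, uniformly over the attacks. So is $\dot v=-a_{ij}(t)v$, by (\ref{dur}).

Since $\Pi_DH_j=0$ for $j\in D$, the sum in (\ref{alg2b}) may be extended to all of $\mathcal B$. Put $\theta=\varrho_o$. Let $\bar s_j(\theta)$ be the sum of $\nabla f_i(\theta)$ over $j$ and its descendants, and let $\bar\xi_{\mathcal B}(\theta)=\sum_{j\in\mathcal B}H_j\bar s_j(\theta)$. Let $\zeta$ stack the $\varrho_i-\theta$ from the root down, then the $z_i$, and then the $\xi_{\mathcal B}-\bar\xi_{\mathcal B}(\theta)$ from the leaves up. Each block obeys a uniformly exponentially stable linear equation, whose forcing is bounded linearly by the earlier blocks and $\|\dot\theta\|$. Hence $\|\zeta\|\le Y$, where $\dot Y=-cY+C\|\dot\theta\|$ and $Y(t_0)=C\|\zeta(t_0)\|$, with constants independent of $\epsilon$.

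Now $s_o=\nabla F(\theta)+O(\|\zeta\|)$. For $\tilde\theta=\theta-\theta^*$ this gives, almost everywhere,
\begin{align*}
\tfrac{d}{dt}\|\tilde\theta\|&\le-\epsilon N\iota\|\tilde\theta\|+C\epsilon Y,\\
\dot Y&\le-cY+C\epsilon(\|\tilde\theta\|+Y).
\end{align*}
So $\|\tilde\theta\|+\sqrt\epsilon\,Y$ decays exponentially for small $\epsilon$, which proves (\ref{goal}). The order is at most $4q\lceil\Delta/d\rceil$.
\end{IEEEproof}

\section{Fundamental Limits of Resilient Distributed Optimization}
\subsection{The Equilibrium Code of a Controller}
Fix any solution of Problem \ref{prob}, and consider the costs $f_i(y)=\frac\iota2\|y\|^2+b_i^Ty$. Under a given attack, write the closed loop as $\dot\chi=\mathsf F(t,\chi,b)$. Its $i$th block depends only on $(x_j,\xi_j,b_j)$ for $j\in\{i\}\cup\mathcal N_i(t)$. By (\ref{goal}), $\mathsf F(t,\chi^*(b),b)=0$ for almost all $t$, under every admissible attack. By Assumption 1, the plant part of $\chi^*(b)$ is
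\begin{equation}\label{xstar}
x_i^*(b)=X_i\theta^*=-X_i\textstyle\sum_jb_j/(N\iota).
\end{equation}

A \emph{word} assigns a pair $(\xi_i,\beta_i)\in\mathbb R^{m_i}\times\mathbb R^q$ to each agent. The next lemma turns the existence of a controller into a statement of linear algebra.

\begin{lemma}\label{lem:glue}
There is a linear space $\mathcal C$ of words, called \emph{codewords}, with two properties.

(P1) The map $(\xi,\beta)\mapsto\beta$ is an isomorphism from $\mathcal C$ onto $\{\beta:\sum_i\beta_i=0\}$.

(P2) Suppose that, under some admissible attack, for every $i$ and $t$ the word $v$ agrees on $\{i\}\cup\mathcal N_i(t)$ with some codeword. Then $v\in\mathcal C$.
\end{lemma}

\begin{IEEEproof}
Choose $T$ with $\varsigma e^{-\eta T}\le1/2$. Let $(\chi,b)$ lie in a fixed bounded set, and suppose that $\|\mathsf F(t,\chi,b)\|\le\nu$ for almost all $t\in[0,T]$ under an admissible attack. If $\nu$ is small, Gronwall's inequality shows that the solution from $\chi$ moves by at most $C\nu$ in time $T$. By (\ref{goal}), its distance to $\chi^*(b)$ is at least halved in that time. Hence
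\begin{equation}\label{eb}
\|\chi-\chi^*(b)\|\le C\nu.
\end{equation}
Applying this to $\chi=\chi^*(b')$ with $b$ near $b'$ shows that $\chi^*$ is continuous, and then that it is locally Lipschitz. By Rademacher's theorem it has a derivative $J$ at some point $b^0$. Define $\mathcal C$ as the set of words with $J\beta=(0,\xi)$, where $0$ is the plant part. Property (P1) follows from (\ref{xstar}).

For (P2), let $v=(\xi,\beta)$, and put $\chi=\chi^*(b^0)+s(0,\xi)$ and $b=b^0+s\beta$. Suppose that $v$ agrees with the codeword $(\xi',\beta')$ on $\{i\}\cup\mathcal N_i(t)$. On those agents, $(\chi,b)$ is within $o(s)$ of $(\chi^*(b^0+s\beta'),b^0+s\beta')$, where $\mathsf F$ vanishes. Only finitely many sets $\mathcal N_i(t)$ occur, so $\mathsf F(t,\chi,b)=o(s)$ uniformly for almost all $t$. By (\ref{eb}), $s(0,\xi)=sJ\beta+o(s)$ as $s\to0$. Thus $v\in\mathcal C$.
\end{IEEEproof}

We say that agent $i$ \emph{sees} a codeword if $v$ agrees with it on $\{i\}\cup\mathcal N_i(t)$.

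\subsection{The Critical Attack Duration}
We can now state the main result.

\begin{theorem}\label{th:main}
The order $m^*$ is bounded over all strongly connected digraphs if and only if $T_a>2$. More precisely:

(a) If $T_a\le2$, then every solution of Problem \ref{prob} satisfies
\begin{equation}\label{cut}
\textstyle\sum_{i\in S}m_i\ge q(\omega(S)-1)\quad\text{for all }S\subset\mathcal V,
\end{equation}
and $\Delta-2\le\lceil m^*/q\rceil\le\Delta-1$. On a bidirectional tree, $m^*=q(\Delta-1)$.

(b) If $T_a>2$, then $m^*\le2q$. If $2<T_a\le3$, there is a bidirectional tree on $12q+1$ agents with $m^*=2q$.

(c) If $1/T_a\ge1-1/d_{\max}$, then Problem \ref{prob} is solvable with orders $m_1,\dots,m_N$ if and only if $\bar{\mathcal G}$ has spanning trees $\mathcal T_1,\dots,\mathcal T_q$, not necessarily distinct, with
\begin{equation}\label{trees}
\textstyle\sum_{k=1}^q\deg_{\mathcal T_k}(i)\le m_i+q\quad\text{for all }i.
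\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bounds, and sufficiency in (c), follow from Theorem \ref{th:sched} and Corollary \ref{cor:up}; unused states are given stable dynamics. It remains to prove the three lower bounds.

\textit{i) Part (a).} Let $\mathcal K_1,\dots,\mathcal K_{\omega(S)}$ be the components of $\bar{\mathcal G}-S$, and pick $j_a\in\mathcal K_a$. By (P1), the codewords with $\beta$ supported on the $j_a$ form a space of dimension $q(\omega(S)-1)$. If (\ref{cut}) fails, some nonzero codeword $\mathsf c$ in this space vanishes on $S$. Choose $a$ with $\beta_{j_a}\neq0$. Let $v$ equal $\mathsf c$ on $\mathcal K_a$ and zero elsewhere.

In the first half of each period, jam the links from $\mathcal K_a$ into $S$. In the second half, jam the links from the other components into $S$. This is admissible because $T_a\le2$. The agents of $\mathcal K_a$ always see $\mathsf c$, and those of the other components always see $0$. The agents of $S$ see $0$ in the first half and $\mathsf c$ in the second. So $v\in\mathcal C$ by (P2). But its $\beta$-entries sum to $\beta_{j_a}\neq0$, contrary to (P1).

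This proves (\ref{cut}). Hence $\omega(S)\le\lceil m^*/q\rceil|S|+1$, and Lemma \ref{lem:win} gives $\Delta\le\lceil m^*/q\rceil+2$. On a tree, take $S$ to be a single vertex of degree $\Delta$.

\textit{ii) Part (b).} Let $d=6q$. Join a center $0$ to agents $1,\dots,d$, and attach a leaf $j'$ to each $j$. Call $\{j,j'\}$ the $j$th leg. Suppose that all orders are at most $m$. The codewords that vanish at the center form a space $\mathcal C_0$ with $\dim\mathcal C_0\ge2qd-(m+q)$. Let $\mathcal Z_j$ consist of their restrictions to leg $j$, extended by zero, and put $\mathcal Z=\bigoplus_j\mathcal Z_j\supset\mathcal C_0$.

Suppose that $v\in\mathcal Z_j$ vanishes at agent $j$. With no attack, agents $j$ and $j'$ see an element of $\mathcal C_0$, and all others see $0$. So $v\in\mathcal C$. Its $\beta$-part is supported on $j'$, so $v=0$ by (P1). Hence $\dim\mathcal Z_j\le m+q$.

Let $\mathcal W_j$ be the image of $\mathcal Z_j$ in $\mathcal Z/\mathcal C_0$. By (P1), $\dim(\mathcal Z_j\cap\mathcal C_0)\le q$, so $\dim\mathcal W_j\ge\dim\mathcal Z_j-q$. Write $\mathcal W_{<j}=\sum_{i<j}\mathcal W_i$ and $\mathcal W_{>j}=\sum_{i>j}\mathcal W_i$. We claim that
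\begin{equation}\label{triple}
\mathcal W_{<j}\cap\mathcal W_j\cap\mathcal W_{>j}=0.
\end{equation}
Let $v\in\mathcal Z$ represent a class in this intersection. Divide the legs into three groups: those before $j$, leg $j$, and those after $j$. Outside any one group, $v$ agrees with an element of $\mathcal C_0$. Jam the links from the three groups into the center in turn, each for a third of the period. This is admissible because $T_a\le3$. The center always sees a codeword, and so do the other agents, since $v\in\mathcal Z$. By (P2), $v\in\mathcal C_0$, which proves (\ref{triple}).

By (\ref{triple}), $\dim\mathcal W_j$ is at most the sum of the codimensions of $\mathcal W_j\cap\mathcal W_{<j}$ and $\mathcal W_j\cap\mathcal W_{>j}$ in $\mathcal W_j$. When summed over $j$, each of these two codimensions telescopes to $\dim(\mathcal Z/\mathcal C_0)$. Thus
\[
\dim\mathcal Z-qd\le2(\dim\mathcal Z-2qd+m+q).
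\]
Since $\dim\mathcal Z\le d(m+q)$, we get $3qd\le(d+2)(m+q)$. With $d=6q$ this gives $m+q>3q-1$, that is, $m\ge2q$.

\textit{iii) Part (c).} The attack that opens the in-links of each agent one at a time, for equal parts of the period, is now admissible. By (P2), a word is a codeword if it agrees with some codeword on each edge of $\bar{\mathcal G}$.

Let $\mathcal Y_i$ be the space of linear functionals on $\mathcal C$ spanned by the coordinates of agent $i$, so that $\dim\mathcal Y_i\le m_i+q$. For an edge $\{i,j\}$ put $\mathcal L_{ij}=\mathcal Y_i\cap\mathcal Y_j$. We claim that, for $\mathcal A\subset\mathcal V$ and each $k$,
\begin{equation}\label{flow}
\sum_{i\in\mathcal A}\beta_{i,k}\ \in\sum_{\text{edges }\{i,j\}:\ i\in\mathcal A,\ j\notin\mathcal A}\mathcal L_{ij}.
\end{equation}
Let the codeword $\mathsf c$ be annihilated by the right side, and let $v$ equal $\mathsf c$ on $\mathcal A$ and zero elsewhere. For an edge with $i\in\mathcal A$ and $j\notin\mathcal A$, evaluation at $\mathsf c$ on $\mathcal Y_i$ and the zero map on $\mathcal Y_j$ agree on $\mathcal L_{ij}$. They extend to a functional on the dual of $\mathcal C$, that is, to a codeword agreeing with $v$ on $\{i,j\}$. On every other edge $v$ agrees with $\mathsf c$ or with $0$. So $v\in\mathcal C$, and by (P1) the left side of (\ref{flow}) annihilates $\mathsf c$. This proves the claim.

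Let $\Omega$ be the set of triples $(k,\{i,j\},\varphi)$, where $k\le q$, $\{i,j\}$ is an edge, and $\varphi$ belongs to a fixed basis of $\mathcal L_{ij}$. In the first matroid, a set is independent if, for each $k$, its edges with label $k$ form a forest without repeated edges. In the second, a set is independent if its functionals are linearly independent.

For $Y\subset\Omega$, let $\mathcal P_k$ be the partition of $\mathcal V$ into the components formed by the edges of $Y$ with label $k$. Then $\mathrm{rk}_1(Y)=\sum_k(N-|\mathcal P_k|)$. Every triple with label $k$ that joins two classes of $\mathcal P_k$ lies outside $Y$. By (\ref{flow}), the functionals of $\Omega\setminus Y$ therefore span $\sum_{i\in\mathcal A}\beta_{i,k}$ for all $k$ and all $\mathcal A\in\mathcal P_k$. By (P1), $\mathrm{rk}_2(\Omega\setminus Y)\ge\sum_k(|\mathcal P_k|-1)$.

Lemma \ref{lem:edm} now gives a common independent set of size $q(N-1)$. It consists of $q$ spanning trees. The functionals on their edges at $i$ are independent elements of $\mathcal Y_i$, which proves (\ref{trees}).
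\end{IEEEproof}

\begin{remark}
For $q=1$, part (c) says that $m^*=\Delta-1$. One state per agent then suffices exactly when $\bar{\mathcal G}$ has a Hamiltonian path. Computing $m^*$ from $\mathcal G$ and $T_a$ is therefore NP-hard.
\end{remark}

\begin{remark}
The barrier at one half does not come from the exponential rate. Suppose only that the maps $\Phi$ are continuous in $w$, and that under every admissible attack $\chi^*(b)$ is a constant solution that attracts all solutions. Then it is the only constant solution, so the graph of $\chi^*$ is closed. Restrict $b$ to the zero-sum vectors supported on the $j_a$. By Baire's theorem $\chi^*$ is bounded, and hence continuous, on some ball of this space. If (\ref{cut}) fails, the Borsuk--Ulam theorem gives $b\ne b'$ whose equilibria agree on $S$. Choose $a$ with $b_{j_a}\neq b'_{j_a}$. Take the costs and states of $b$ on $\mathcal K_a$, and those of $b'$ elsewhere. Under the attack of step i), this is a constant solution with zero outputs, although its minimizer is not zero. So (\ref{cut}) still holds.
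\end{remark}

\subsection{The Limit for Time-Invariant Controllers}
We first show that Lemma \ref{lem:code} is essentially optimal. The random sampling in the proof is modeled on the packing of polymatroid bases in \cite{CCV}. Here a single common vector is sought, which gives a smaller logarithm.

\begin{lemma}\label{lem:common}
Let $k\ge2$ be an integer, and put $\lambda_*=\min\{k\ln k,\,2k\ln(2eq)\}$. Let $\mathcal W_1,\dots,\mathcal W_d$ be $q$-dimensional subspaces of $\mathbb R^\rho$ with $dq>\lambda_*\rho$. Then there are disjoint index sets $D_1,\dots,D_k$ such that the $k$ spaces $\sum_{a\in D_j}\mathcal W_a$ share a nonzero vector.
\end{lemma}

\begin{IEEEproof}
Choose a subspace $\mathcal U\ne0$ that maximizes $\lambda=\sum_a\dim(\mathcal W_a\cap\mathcal U)/\dim\mathcal U$. Then $\lambda>\lambda_*$. Replace each $\mathcal W_a$ by $\mathcal W_a\cap\mathcal U$. By maximality, every subspace $\mathcal U'\subset\mathcal U$ satisfies
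\begin{equation}\label{dense}
\sum_a\dim\frac{\mathcal U'+\mathcal W_a}{\mathcal U'}\ge\lambda(\dim\mathcal U-\dim\mathcal U').
\end{equation}

Let the indices arrive at independent exponential times of mean one, and let $\mathcal U_t$ be the sum of the spaces that have arrived by time $t$. Put $r(t)=\dim\mathcal U-\mathbb E\dim\mathcal U_t$. Then $-\dot r(t)$ is the expectation of the left side of (\ref{dense}) at $\mathcal U'=\mathcal U_t$. So $r(t)\le e^{-\lambda t}\dim\mathcal U$, and $-\dot r$ is nonincreasing. When $1/t$ is an integer, one class of a uniformly random coloring with $1/t$ colors stochastically contains the set of arrivals by time $t$, because $t\ge1-e^{-t}$.

\textit{Case a): $\lambda>k\ln k$.} With $k$ colors, the expected sum of the codimensions in $\mathcal U$ of the spans of the classes is at most $kr(1/k)<\dim\mathcal U$. For some coloring these spans therefore have a nonzero intersection.

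\textit{Case b): $\lambda>2k\ln(2eq)$.} Let $t=1/(2k)>1/\lambda$. By monotonicity, $-\dot r(t)\le\lambda r(t-1/\lambda)\le\lambda\dim\mathcal U/(2q)$. At least $\lambda\dim\mathcal U/q$ of the $\mathcal W_a$ are nonzero, so one of them satisfies $\Pr(\mathcal W_a\not\subset\mathcal U_t)\le1/2$. For some coloring with $2k$ colors, at least $k$ classes have spans that contain this $\mathcal W_a$.
\end{IEEEproof}

\begin{theorem}\label{th:ti}
For every strongly connected digraph and every $T_a>1$, the first inequality below holds. On bidirectional networks both hold:
\begin{equation}\label{law}
\frac{q(\Delta-3)}{20\Lambda}-\bar n\ \le\ m^*_{\rm ti}\ \le\ \frac{50q\Delta}{\Lambda}+4q.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The second inequality is Theorem \ref{th:coded}. For the first, take a time-invariant solution with orders at most $m$. Fix $S\ne\emptyset$ and $s\in S$, and define $\mathcal K_a$ and $j_a$ as before.

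\textit{i) A component stores little about the others.} Let $\mathsf A$ be the Jacobian of $\mathsf F$ in $\chi$ at $(\chi^*(b^0),b^0)$, with no attack. It is nonsingular by (\ref{eb}). Let $\mathsf A_a$ be its diagonal block on $\mathcal K_a$. Different components are not coupled, so $\mathsf A$ maps $\bigoplus_a\ker\mathsf A_a$ injectively into the coordinates of $S$. Hence $\sum_a\dim\ker\mathsf A_a\le(\bar n+m)|S|$.

For a codeword $(\xi,\beta)$, let $\psi_a$ be the orthogonal projection of $(0,\xi)|_{\mathcal K_a}$ onto $\ker\mathsf A_a$. Differentiate the $\mathcal K_a$-block of $\mathsf F(\chi^*(b),b)=0$ at $b^0$. This expresses $\mathsf A_a(0,\xi)|_{\mathcal K_a}$ through $\beta|_{\mathcal K_a}$ and the restriction of the codeword to $S$. These data and $\psi_a$ thus determine the codeword on $\mathcal K_a$.

\textit{ii) The attack.} For $\mathsf e=(\mathsf e_a)\in(\mathbb R^q)^{\omega(S)}$, let $\mathsf c(\mathsf e)$ be the codeword with $\beta_{j_a}=\mathsf e_a$, $\beta_s=-\sum_a\mathsf e_a$ and all other $\beta_i$ zero. Let $H\mathsf e$ list its entries $\beta_s$ and $\xi|_S$, and all its $\psi_a$. Then $H$ maps into $\mathbb R^\rho$, with
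\[
\rho\le q+m|S|+(\bar n+m)|S|\le2(\bar n+m)|S|.
\]
The image $\mathcal W_a$ of the $a$th block has dimension $q$, because $H\mathsf e$ includes $\beta_s$.

Let $k=\lceil T_a\rceil$, and suppose that $q\omega(S)>\lambda_*\rho$. Lemma \ref{lem:common} gives vectors $\mathsf e^1,\dots,\mathsf e^k$, supported on disjoint sets $D_1,\dots,D_k$, with the same image $H\mathsf e^j=\sigma\neq0$. All the codewords $\mathsf c(\mathsf e^j)$ agree on $S$. By step i), those with $a\notin D_j$ agree on $\mathcal K_a$. There is at least one such $j$ for each $a$, since $k\ge2$. Let $v$ be the word made of these common values.

In the $j$th of $k$ equal parts of the period, jam the links into $S$ from the components indexed by $D_j$. The agents of $S$ then see $\mathsf c(\mathsf e^j)$. The agents of $\mathcal K_a$ always see $\mathsf c(\mathsf e^{i})$, for any $i$ with $a\notin D_{i}$. So $v\in\mathcal C$ by (P2). Its $\beta$-part is supported on $s$, so $v=0$ by (P1). Every entry of $\sigma$ is a linear function of $v|_S$ or of some $v|_{\mathcal K_a}$. Hence $\sigma=0$, a contradiction.

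\textit{iii) Counting.} We have proved
\begin{equation}\label{ticut}
\omega(S)\le2\lambda_*(\bar n+m)|S|/q.
\end{equation}
Lemma \ref{lem:win} gives $\Delta\le2\lambda_*(\bar n+m)/q+3$. Since $k\le2T_a$, we have $k\ln k\le2T_a\ln(2T_a)$ and $2k\ln(2eq)\le10T_a\ln(2q)$. So $\lambda_*\le10\Lambda$, and (\ref{law}) follows.
\end{IEEEproof}

\section{Illustrative Examples}
Both cases use scalar integrators on a bidirectional star, with $\iota=1$.

\textit{Case 1: freezing a network at a wrong point.} Take a center $0$ and three leaves without controller states. Suppose that the center has one state, whose value at rest is $g_1+g_2$. The cost vectors $b=(0,0,0,0)$ and $b=(0,1,-1,0)$ both have the equilibrium $\chi=0$. Let the true vector be $(0,1,0,0)$, whose minimizer is $-1/4$. While the link from leaf 1 is jammed, the center observes the first equilibrium. While the link from leaf 2 is jammed, it observes the second. Each leaf always observes one of the two. An attacker that alternates between these links keeps all outputs at $0$ forever.

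\textit{Case 2: crossing the threshold.} Take $100$ leaves. If each link may be jammed $50\%$ of the time, then $m^*=99$ by Theorem \ref{th:main}(a). At $49\%$, the sibling tree of Corollary \ref{cor:up} is a path, and Theorem \ref{th:sched} needs one state per agent. At the same ratio, a time-invariant controller needs order at least $15$, by (\ref{ticut}) with $\lambda_*=3\ln3$. The controller (\ref{alg2}) achieves order $50$.

\section{Conclusion}
Exact, initialization-free and exponentially stable distributed optimization is possible with a network-independent controller order exactly when each link is jammed less than half of the time. In that range $2q$ states suffice. From one half on, the order is governed by the minimum-degree spanning tree. Without a clock, it grows with that degree at every attack ratio, according to (\ref{law}). The designs use the nominal digraph offline, and their rates have not been optimized. It remains open whether (\ref{trees}) is necessary on the whole range $T_a\le2$, which would close the gap of one vector in Theorem \ref{th:main}(a).

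\end{document}
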